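# Optimal PAC Learning of Dynamical Systems Over Every Multilayer Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold dynamical systems over multilayer networks describe contagions that travel along several kinds of ties. Qiu et al. (ICML 2024) gave an efficient learner for a system with $k$ layers and $\sigma$ unknown vertices that uses $\lceil\epsilon^{-1}\sigma k\log(\sigma k/\delta)\rceil$ examples. We determine the sample complexity on *every* network. It is $\Theta((d+\log(1/\delta))/\epsilon)$, where $d$ is the Natarajan dimension, and their learner attains it. We then evaluate $d$. If $K$ is the number of distinct neighborhoods of an unknown vertex, summed over these vertices, then $\Omega(K/\log^3(2k))\le d\le K$, and a loss of order $\log k$ is sometimes necessary. The previous bounds for general networks were a factor $k$ apart. Lastly, we obtain the optimal worst-case sample complexity in the PMAC model.

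## 1 Introduction

In a threshold model of contagion, an individual becomes active once enough of its contacts are active. A multilayer network separates these contacts by type, and an individual has one threshold for each type. Since thresholds are rarely observable, one would like to infer them from snapshots of the dynamics.

Qiu, Adiga, Marathe, Ravi, Rosenkrantz, Stearns and Vullikanti [1] introduced this multilayer learning problem. Their main theorem [1, Theorem 3.3] gives an efficient PAC learner that uses

$$\left\lceil \frac{\sigma k}{\epsilon}\log\frac{\sigma k}{\delta}\right\rceil \tag{1}$$

examples, where $k$ is the number of layers and $\sigma$ is the number of vertices with unknown thresholds. Their lower bound for a general network is $\Omega((\sigma+\log(1/\delta))/\epsilon)$. They also show that the Natarajan dimension $d$ lies between $\sigma$ and $\sigma k$, and equals $\sigma k$ for almost all networks. Narrowing the two general gaps is left open in [1].

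**Problem description.** We fix an arbitrary multilayer network and ask two questions. *(i) How many examples does this network require, and can an efficient learner match that number? (ii) Which structural property of the network determines the answer?*

**Challenges.** A lower bound needs many thresholds that can be varied independently. On a random network no neighborhood contains another, so each threshold can be tested by activating its neighborhood. In general, the neighborhoods of one vertex may be nested or nearly equal, and many vertices may have the same closed neighborhood. A configuration that tests one threshold can then reveal many others.

**Contributions.** Let $K$ be the number of distinct neighborhoods of an unknown vertex, summed over all such vertices. Thus $\sigma\le K\le\sigma k$.

- **Optimal learning.** *(i)* On every network, the learner of [1] needs only $\lceil(5d+2\ln(1/\delta))/\epsilon\rceil$ examples. No learner improves on this by more than an absolute constant factor (Theorem 3.3). *(ii)* If errors on less than a $\beta$ fraction of the unknown vertices are tolerated, then $O((k/\beta+\log(1/\delta))/\epsilon)$ examples suffice, whatever the value of $\sigma$. Theorem 3.4 gives a sharper form of this bound and a matching worst-case lower bound for $\beta\le1/2$.

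- **Model complexity.** *(i)* Every network satisfies $cK/\ln^3(2k)\le d\le K$ for an absolute constant $c>0$ (Theorem 4.4). This is our main technical result. It reduces the gap from $k$ to $O(\log^3(2k))$, with no dependence on the size or the degrees of the network. *(ii)* Some networks have $d\le 2K/\log_2k$, so a logarithmic loss cannot be avoided (Theorem 4.5).

**Related work.** Adiga et al. [2] studied the single-layer problem. The learner of [1] is a multiclass form of the closure algorithm [3], which is optimal for binary intersection-closed classes [4, 5]. Bousquet et al. [6] extended that bound to stable compression schemes. Their argument readily improves (1) to $O((\sigma k+\log(1/\delta))/\epsilon)$, and we do not count that step as new. Li [7] recently applied closure arguments to multiclass classes defined by group actions.

For general multiclass classes, Pabbaraju [8] proved that the sample complexity is $\Theta((d_{\mathrm{DS}}+\log(1/\delta))/\epsilon)$, where $d_{\mathrm{DS}}$ is the dimension of Daniely and Shalev-Shwartz [9]. That dimension can be arbitrarily larger than the Natarajan dimension [10]. The learner in [8] is an improper vote over one-inclusion graph predictors and is not efficient in general. None of these general results evaluates the dimension of a given network. To our knowledge, the bounds of [1] were the best available for that question.

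## 2 Preliminaries

We use the model of [1].

### 2.1 Multilayer Networked Dynamical Systems

**Networks and configurations.** A multilayer network consists of $k$ simple undirected graphs on a common vertex set $V$. Let $N_i(v)$ be the *open* neighborhood of $v$ in layer $i\in[k]$. We identify a configuration with its set $C\subseteq V$ of active vertices. The **score** of $v$ in layer $i$ is
$$\Gamma_i[C,v]=|C\cap(N_i(v)\cup\{v\})|.$$

**Dynamics.** A system $h$ has integer thresholds $0\le\tau_i^h(v)\le|N_i(v)|+2$. The largest value is never reached by the score, and we say that it *disables* the layer at $v$. Under the OR master function, the successor of $C$ is
$$h(C)=\{v:\Gamma_i[C,v]\ge\tau^h_i(v)\text{ for some }i\}.$$
Complementing all states and replacing each threshold $\tau$ by $|N_i(v)|+2-\tau$ turns an AND system into an OR system. All our results therefore hold for AND as well.

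### 2.2 The Learning Setting

The network is known, as are the thresholds outside a set $V'\subseteq V$ of size $\sigma\ge1$. The class $\mathcal H$ contains all systems with these known thresholds.

**Training and prediction.** The learner receives $q$ examples $(C,h^*(C))$, where $h^*\in\mathcal H$ and the configurations are drawn independently from an unknown distribution $\mathcal D$. A **PAC** learner must output, with probability at least $1-\delta$, a predictor $h$ with $\Pr_{C\sim\mathcal D}[h(C)\ne h^*(C)]\le\epsilon$. The least $q$ that suffices for all $h^*$ and $\mathcal D$ is $m_{\mathcal H}(\delta,\epsilon)$. In the **PMAC** model, a prediction counts as an error only if it is wrong on at least $b=\lceil\beta\sigma\rceil$ vertices of $V'$.

**Dimensions.** A set $R$ of configurations is **shattered** if each $C\in R$ has two labels $C^A\neq C^B$ such that every choice of one label per configuration is realized by a member of $\mathcal H$. The largest size of a shattered set is the Natarajan dimension $d=\mathrm{Ndim}(\mathcal H)$.

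The set $R$ is **DS-shattered** if there is a nonempty $\mathcal B\subseteq\mathcal H$ with the following property: for all $h\in\mathcal B$ and $C\in R$, some $h'\in\mathcal B$ differs from $h$ at $C$ and agrees with $h$ on $R\setminus\{C\}$. The largest size of such a set is $d_{\mathrm{DS}}$.

**Neighborhood count.** Let $\mathcal N_v=\{N_i(v):i\in[k]\}$, with repetitions removed, and let
$$K=\sum_{v\in V'}|\mathcal N_v|.$$
For each $v\in V'$ and $N\in\mathcal N_v$, fix one *representative* layer $i$ with $N_i(v)=N$. Let $\mathcal P$ be the set of the $K$ resulting pairs $(v,i)$.

## 3 Optimal PAC Learnability of Multilayer Systems

We first identify the training sets in which the learner needs every example. We then derive the PAC and PMAC bounds. **Complete proofs are in Appendix A.**

### 3.1 The Learner and Its Irredundant Sets

Fix the target $h^*$. For $p=(v,i)\in\mathcal P$, define
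$$\varphi_p(C)=\begin{cases}\Gamma_i[C,v]+1&\text{if }v\notin h^*(C),\\0&\text{otherwise.}\end{cases}$$
For a collection $S$ of configurations, let $\varphi_p(S)=\max_{C\in S}\varphi_p(C)$. The maximum over an empty collection is $0$.

**The learner of [1].** Given the training configurations $S$, the learner assigns the threshold $\varphi_p(S)$ to every layer represented by $p$. No learned threshold exceeds the true one. Hence the learned system errs at $v\in V'$ on $C$ exactly when

$$\varphi_p(C)>\varphi_p(S)\quad\text{for some }p=(v,i)\in\mathcal P. \tag{2}$$

For $P\subseteq\mathcal P$, call a set $R$ of configurations **$P$-irredundant** if each $C\in R$ has a pair $p_C\in P$ with $\varphi_{p_C}(C)>\varphi_{p_C}(R\setminus\{C\})$. The pairs $p_C$ are necessarily distinct, so $|R|\le|P|$.

> **Lemma 3.1.** For a set $R$ of configurations, the following are equivalent: (a) $R$ is shattered; (b) $R$ is DS-shattered; (c) $R$ is $\mathcal P$-irredundant for some target $h^*\in\mathcal H$. In particular, $d=d_{\mathrm{DS}}\le K$.

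**Proof sketch.** In an irredundant set, lowering the learned threshold of $p_C$ by one changes the successor of $C$ and of no other member. These changes can be made independently. Conversely, a member of $\mathcal B$ with the fewest active outputs on $R$ makes $R$ irredundant. ∎

This is a multiclass analogue of the fact that minimal spanning sets of intersection-closed classes are shattered [3]. The converse direction extends the argument of [1, Lemma 4.6].

### 3.2 The Sample Complexity

For $P\subseteq\mathcal P$, let
$$L_P(S)=\Pr_{C\sim\mathcal D}[\varphi_p(C)>\varphi_p(S)\text{ for some }p\in P].$$
By (2), the true error of the learner is $L_{\mathcal P}(S)$. The next lemma is the block argument of Bousquet et al. [6, Theorem 15] in our notation.

> **Lemma 3.2.** If every $P$-irredundant set has at most $r$ members, then for all $x>0$,
> $$\Pr_{S\sim\mathcal D^q}[L_P(S)\ge x]\le(4e)^re^{-xq/2}.$$

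> **Theorem 3.3.** For every network, every $V'$ and all $\epsilon,\delta\in(0,1)$, the learner achieves the PAC guarantee with
> $$q=\left\lceil\frac{5d+2\ln(1/\delta)}{\epsilon}\right\rceil$$
> examples. If $\epsilon\le1/8$ and $\delta\le1/100$, then $m_{\mathcal H}(\delta,\epsilon)=\Theta((d+\ln(1/\delta))/\epsilon)$, with absolute constants.

**Proof sketch.** Lemma 3.1 allows $r=d$ in Lemma 3.2. The lower bound is a standard reduction to binary learning. ∎

### 3.3 Extension to the PMAC Model

The PMAC bound in [1, Theorem 3.4] is $\lceil k\log(\sigma k/\delta)/(\epsilon\beta)\rceil$. We remove the factor $\log(\sigma k)$ and separate the confidence term from $k/\beta$.

> **Theorem 3.4.** Let $\epsilon,\delta,\beta\in(0,1)$ and $b=\lceil\beta\sigma\rceil$. On every network, the learner achieves the PMAC guarantee with
> $$q=\left\lceil\frac{15K/b+7\ln(2/\delta)}{\epsilon}\right\rceil\le\left\lceil\frac{15k/\beta+7\ln(2/\delta)}{\epsilon}\right\rceil$$
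> examples. For all $\sigma$ and $k$, there is a network with $K=\sigma k$ on which every learner needs $\Omega((K/b+\ln(1/\delta))/\epsilon)$ examples whenever $\beta\le1/2$, $\epsilon\le1/8$ and $\delta\le1/100$.

**Proof sketch.** Keep each pair of $\mathcal P$ with probability $1/b$. About $K/b$ pairs remain, and they detect an error on $b$ vertices with constant probability. We apply Lemma 3.2 to the remaining pairs and average an exponential moment over their choice. ∎

## 4 Model Complexity of Every Network

We now show that $d$ is close to $K$ on every network. **Complete proofs are in Appendix B.**

**Approach overview.** We vary thresholds only on a sparse random set $U$ of vertices. To test a threshold of $u\in U$, we activate a seed set outside $U$ and let a cascade run through $U\setminus\{u\}$. When the cascade stops, the other vertices of $U$ are insensitive to a unit change in their thresholds. However, the cascade also alters the scores of $u$. We therefore choose random thresholds for $u$ that can be tested despite *any* monotone interference from $U$.

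### 4.1 Separating the Layers of One Vertex

For $A\subseteq V$, let $\Delta_A(N,M)=|(N\triangle M)\cap A|$. A family of sets is **$W$-separated** if $\Delta_W(N,M)<\Delta_{V\setminus W}(N,M)$ for all distinct members $N$ and $M$.

> **Lemma 4.1.** Let $\mathcal N$ be a family of $\kappa\ge1$ distinct subsets of $V$. Let $W$ contain each vertex independently with probability $\rho\le1/4$. Then the largest $W$-separated subfamily of $\mathcal N$ has expected size at least $\kappa^{1-8\rho}$.

Shearer's lemma [11] shows that many sets remain distinct when $W$ is deleted. Lemma 4.1 shows that many sets retain more than half of every pairwise distance. Its proof adapts clustering by exponential clocks and shifts [12, 13].

From here on, let $\eta=1/(4000\ln(2k))$. A **random coloring** places each vertex independently in $U$ with probability $\eta$, in $Z$ with probability $99\eta$, and in $F$ otherwise.

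**Definition (Responses, profiles and isolation).**

- A **$U$-response** is an inclusion-preserving map $\pi$, defined on the subsets of $V\setminus U$, with $X\subseteq\pi(X)\subseteq X\cup U$.
- A **profile** on a family $\mathcal A$ assigns to each $N\in\mathcal A$ an integer $t(N)\in[0,|N|]$.
- A set $N\in\mathcal A$ is **isolated** by $(t,\pi)$ if some configuration $C=\pi(X)$ satisfies $|C\cap N|=t(N)$ and $|C\cap M|<t(M)$ for all $M\in\mathcal A\setminus\{N\}$.

> **Lemma 4.2.** There is an absolute constant $c_0>0$ such that the following holds for each $v\in V'$. To each coloring one can assign a subfamily $\mathcal A_v\subseteq\mathcal N_v$, which does not depend on the color of $v$, and a distribution over profiles $t_v$ on $\mathcal A_v$, so that:
>
> 1. over the random coloring, $\mathbb E|\mathcal A_v|\ge c_0|\mathcal N_v|/\ln^2(2k)$;
> 2. for every coloring, every fixed $U$-response $\pi$ and every $N\in\mathcal A_v$, the set $N$ is isolated by $(t_v,\pi)$ with probability at least $1/2$.

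**Proof sketch.** To isolate $N$, we activate $N\cap F$ and then add vertices of $N\cap Z$ one at a time. A response can make the score skip at most $|N\cap U|$ values, so a random threshold is often hit exactly. Lemma 4.1 keeps neighborhoods of similar size below their thresholds. We retain only well-spaced size ranges, which handles the other neighborhoods. ∎

### 4.2 Bounds on Ndim for All Multilayer Systems

Suppose that each $v\in U\cap V'$ has a family $\mathcal A_v\subseteq\mathcal N_v$ and a profile $t_v$ on it. For $u\in U\cap V'$ and $X\subseteq V\setminus U$, define the **cascade** $\pi_u(X)$ as follows. Start from $C=X$. As long as possible, add to $C$ a new vertex $v\in(U\cap V')\setminus\{u\}$ that has $|C\cap M|\ge t_v(M)$ for some $M\in\mathcal A_v$.

The result is the least superset of $X$ that is closed under this rule. Hence $\pi_u$ is a $U$-response. Moreover, $\pi_u$ *does not depend on* $t_u$.

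> **Lemma 4.3.** Let $Q$ be the set of pairs $(u,N)$ such that $u\in U\cap V'$ and $N\in\mathcal A_u$ is isolated by $(t_u,\pi_u)$. Then $d\ge|Q|$.

> **Theorem 4.4.** There is an absolute constant $c>0$ such that, for every $k$-layer network and every $V'$,
> $$\frac{cK}{\ln^3(2k)}\le\mathrm{Ndim}(\mathcal H)\le K.$$
> Consequently, for $\epsilon\le1/8$ and $\delta\le1/100$,
> $$\Omega\!\left(\frac{K/\ln^3(2k)+\ln(1/\delta)}{\epsilon}\right)\le m_{\mathcal H}(\delta,\epsilon)\le\left\lceil\frac{5K+2\ln(1/\delta)}{\epsilon}\right\rceil.$$

**Proof sketch.** Draw the profiles of Lemma 4.2 independently. As in the isolation lemma [14], condition on all of them except $t_u$. This fixes $\pi_u$, so on average at least half of $\mathcal A_u$ is isolated. Now apply Lemma 4.3. ∎

**Remark.** If no unknown vertex has the same neighborhood in two layers, then $\Omega(\sigma k/(\epsilon\log^3(2k)))$ examples are necessary. This holds however sparse or strongly correlated the layers are. We have not optimized $c$, and for small $k$ the bound $d\ge\sigma$ of [1] is numerically better.

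**Remark.** A remark after Theorem 4.8 of [1] asserts that $d=\sigma$ when each layer adds exactly one neighbor to every vertex. Such networks have $K=\sigma k$, so Theorem 4.4 contradicts the assertion for large $k$. It already fails for $k=3$. Split the complete graph on four vertices into three perfect matchings, and let layer $i$ be the union of the first $i$ matchings. Let $V'=\{v\}$, where $v$ gains the neighbors $x,y,z$ in this order. The configurations $\{v\}$ and $\{y,z\}$ have scores $(1,1,1)$ and $(0,1,2)$. They are shattered by $\tau_1\in\{1,2\}$, $\tau_2=4$ and $\tau_3\in\{2,3\}$. The theorems of [1] do not rely on that remark.

### 4.3 A Logarithmic Loss Is Necessary

> **Theorem 4.5.** For all integers $r,\ell\ge1$, there is a network with $k=2^r$ layers and $\sigma=|V|=r\ell$ for which $\mathrm{Ndim}(\mathcal H)\le2K/\log_2k$.

**Proof sketch.** Use every clique on $r$ vertices as a layer. There are then $r2^{r-1}$ vertex–neighborhood pairs but only $2^r$ configurations. Take $\ell$ disjoint copies. ∎

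## 5 Future Work

The largest possible ratio $K/d$ lies between $\Omega(\log k)$ and $O(\log^3k)$, and its exact order remains open. The PMAC bound is tight in the worst case, but we do not have a PMAC characterization for each individual network. It would also be useful to know whether an efficient learner can be optimal on every network when the observed successors are noisy.

# Appendix

## A Additional Material for Section 3

### Proof of Lemma 3.1

**(a) ⇒ (b).** Let $\mathcal B$ consist of the systems that realize the choices of labels.

**(b) ⇒ (c).** Choose $h^*\in\mathcal B$ minimizing $\sum_{C\in R}|h^*(C)|$. Fix $C\in R$, and let $h'\in\mathcal B$ differ from $h^*$ at $C$ and nowhere else on $R$. By minimality, $|h'(C)|\ge|h^*(C)|$. Hence there is a vertex $v\in h'(C)\setminus h^*(C)$, and it must belong to $V'$.

Choose a layer $i$ with $\Gamma_i[C,v]\ge\tau_i^{h'}(v)$, and let $p\in\mathcal P$ represent $(v,i)$. Then $\varphi_p(C)=\Gamma_i[C,v]+1\ge1$. Consider $\hat C\in R\setminus\{C\}$. If $v\in h^*(\hat C)$, then $\varphi_p(\hat C)=0$. Otherwise $v\notin h'(\hat C)$, so
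$$\Gamma_i[\hat C,v]<\tau_i^{h'}(v)\le\Gamma_i[C,v].$$
In both cases $\varphi_p(\hat C)<\varphi_p(C)$.

**(c) ⇒ (a).** Let $v_C$ be the vertex of $p_C$. For $J\subseteq R$, define $h_J\in\mathcal H$ as follows. A pair $p\in\mathcal P$ gets the threshold $\varphi_p(R)-1$ if $p=p_C$ for some $C\in J$, and $\varphi_p(R)$ otherwise. All other layers are disabled at the vertices of $V'$. These thresholds are in the allowed range, since $\varphi_{p_C}(R)\ge1$.

Fix $C\in R$ and $v\in V'$. If $v\in h^*(C)$, then some score of $v$ reaches its true threshold. That threshold is at least $\varphi_p(R)$ for the representing pair $p$, so $v\in h_J(C)$.

If $v\notin h^*(C)$, then the score at a pair $p=(v,i)$ is $\varphi_p(C)-1\le\varphi_p(R)-1$. It reaches the threshold of $h_J$ exactly when $\varphi_p(C)=\varphi_p(R)$ and $p=p_{\hat C}$ for some $\hat C\in J$. Since $\hat C$ is the unique maximizer of $\varphi_{p_{\hat C}}$ on $R$, this happens exactly when $C\in J$ and $p=p_C$.

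Thus $h_J(C)=h^*(C)\cup\{v_C\}\ne h^*(C)$ for $C\in J$, and $h_J(C)=h^*(C)$ for $C\in R\setminus J$. So $R$ is shattered.

Finally, a $\mathcal P$-irredundant set has at most $|\mathcal P|=K$ members. ∎

### Proof of Lemma 3.2

If $r=0$, then $\varphi_p\equiv0$ for all $p\in P$, so $L_P\equiv0$. We may therefore assume that $r\ge1$ and $x\le1$. Split $[q]$ into $2r$ fixed blocks, each of size at least $\lfloor q/(2r)\rfloor$.

A minimal subset of the sample that has the same maxima $\varphi_p(S)$ for all $p\in P$ is $P$-irredundant. It therefore has at most $r$ members. Hence some union $I$ of exactly $r$ blocks gives a subsample $S_I$ with $\varphi_p(S_I)=\varphi_p(S)$ for all $p\in P$. For this $I$ we have $L_P(S_I)=L_P(S)$, and no example outside $I$ exceeds any of these maxima.

Now fix $I$ and condition on an $S_I$ with $L_P(S_I)\ge x$. At least $q/2-r$ independent examples lie outside $I$. The probability that none of them exceeds a maximum is at most $e^{-x(q/2-r)}\le e^re^{-xq/2}$. A union bound over the $\binom{2r}{r}\le4^r$ choices of $I$ proves the lemma. ∎

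### A common lower bound

We use the following theorem of Ehrenfeucht et al. [15]. For $\epsilon\le1/8$ and $\delta\le1/100$, PAC learning a binary class of VC dimension $r\ge2$ requires at least $(r-1)/(32\epsilon)$ examples.

**Claim A.1.** *Let $\epsilon\le1/8$ and $\delta\le1/100$. Suppose that a nonempty set $R$ is shattered with labels such that $C^A$ and $C^B$ differ on at least $2b-1$ vertices of $V'$ for each $C\in R$. Count a prediction as an error if it is wrong on at least $b$ vertices of $V'$. Then every $(\epsilon,\delta)$-learner needs $\Omega((|R|+\ln(1/\delta))/\epsilon)$ examples.*

**Proof.** For $C\in R$, round the prediction to whichever of $C^A$ and $C^B$ is nearer on $V'$. A prediction that is not an error is rounded to the true label. This yields a PAC learner for all binary labelings of $R$, so $q\ge(|R|-1)/(32\epsilon)$.

Next, let $h_0$ and $h_1$ have all unknown thresholds equal to $0$ and $1$, respectively. They agree on the configuration $V$. On the configuration $\emptyset$ they differ at all $\sigma\ge2b-1$ unknown vertices. Give $\emptyset$ probability $2\epsilon$ and $V$ probability $1-2\epsilon$.

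With probability $(1-2\epsilon)^q\ge e^{-4\epsilon q}$, the sample contains only $V$. For one of the two targets, the prediction at $\emptyset$ is then an error with conditional probability at least $1/2$. Hence $\delta\ge e^{-4\epsilon q}/2$, that is, $q\ge\ln(1/(2\delta))/(4\epsilon)$. Averaging the two bounds proves the claim. ∎

### Proof of Theorem 3.3

By Lemma 3.1, every $\mathcal P$-irredundant set has at most $d$ members. Since $\ln(4e)<5/2$, Lemma 3.2 gives
$$\Pr[L_{\mathcal P}(S)\ge\epsilon]\le(4e)^de^{-5d/2}\,\delta\le\delta.$$
For the lower bound, apply Claim A.1 with $b=1$ to a largest shattered set. This set is nonempty, because $h_0(\emptyset)\neq h_1(\emptyset)$. ∎

### Proof of Theorem 3.4

**Upper bound.** Let $L(S)$ be the probability over $C\sim\mathcal D$ that the learned system errs on at least $b$ vertices. Independently of $S$, let $P$ contain each pair of $\mathcal P$ independently with probability $1/b$.

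If the system errs on at least $b$ vertices for some $C$, then at least $b$ pairs satisfy the inequality in (2). The set $P$ contains one of them with probability at least $1-1/e$. Therefore
$$(1-1/e)L(S)\le\mathbb E_P\,L_P(S).$$

Fix $P$, and let $A=(4e)^{|P|}$ and $Y=\exp(qL_P(S)/4)$. Lemma 3.2 with $r=|P|$ gives $\Pr[Y\ge y]\le A/y^2$ for $y>1$. Thus
$$\mathbb E_SY\le\sqrt A+\int_{\sqrt A}^\infty Ay^{-2}\,dy=2\sqrt A.$$
Since $(1-1/e)/4>0.158$, Jensen's inequality gives
$$\mathbb E_S\,e^{0.158\,qL(S)}\le\mathbb E_P\mathbb E_SY\le2\left(1+\frac{2\sqrt e-1}{b}\right)^K\le2e^{2.3K/b}.$$
By Markov's inequality, $\Pr[L(S)\ge\epsilon]\le2\exp(2.3K/b-0.158\,\epsilon q)\le\delta$.

**Lower bound.** Give each $v\in V'$ its own $k$ additional vertices $x_{v,1},\dots,x_{v,k}$ with known thresholds. Layer $i$ consists of the edges $\{v,x_{v,i}\}$. Then $K=\sigma k$.

Since $\beta\le1/2$, we have $2b-1\le\sigma$. Choose $g=\lfloor\sigma/(2b-1)\rfloor\ge\sigma/(4b)$ disjoint sets $V_1,\dots,V_g\subseteq V'$ of size $2b-1$. Let $C_{j,i}=\{x_{v,i}:v\in V_j\}$ for $j\in[g]$ and $i\in[k]$.

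Consider systems whose unknown thresholds lie in $\{1,2\}$ and, in each layer, are constant on each $V_j$. The successor of $C_{j,i}$ meets $V'$ in $V_j$ if the layer-$i$ threshold of $V_j$ is $1$. Otherwise it is disjoint from $V'$. These $gk\ge K/(4b)$ configurations therefore satisfy the hypothesis of Claim A.1. ∎

## B Additional Material for Section 4

### Proof of Lemma 4.1

Write $F=V\setminus W$. Let $(E_X)_{X\in\mathcal N}$ be independent exponential variables of mean one, independent of $W$. For $N,X\in\mathcal N$, define
$$\omega(N,X)=2^{\Delta_W(N,X)-\Delta_F(N,X)}.$$
The *center* of $N$ is the set $X\in\mathcal N$ that minimizes $E_X/\omega(N,X)$. It is almost surely unique. We *keep* $N$ if it agrees with its center on $W$.

**The kept sets are $W$-separated.** Let $N\ne M$ be kept, with centers $X$ and $Y$. If $X=Y$, then $\Delta_W(N,M)=0<\Delta_F(N,M)$. Otherwise,
$$\frac{E_X}{\omega(N,X)}<\frac{E_Y}{\omega(N,Y)}\qquad\text{and}\qquad\frac{E_Y}{\omega(M,Y)}<\frac{E_X}{\omega(M,X)}.$$
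Multiplying gives $\omega(N,Y)\,\omega(M,X)<\omega(N,X)\,\omega(M,Y)$. On $W$, the set $X$ agrees with $N$ and the set $Y$ agrees with $M$. Taking logarithms and applying the triangle inequality, we get
$$2\Delta_W(N,M)<[\Delta_F(N,Y)-\Delta_F(M,Y)]+[\Delta_F(M,X)-\Delta_F(N,X)]\le2\Delta_F(N,M).$$

**Each set is kept with probability at least $\kappa^{-8\rho}$.** Fix $N$. Let $r_X=|N\triangle X|$ and $D=\sum_{X}\omega(N,X)$. Given $W$, the center of $N$ is $X$ with probability $\omega(N,X)/D$.

Let $\mathcal E_X$ be the event that $W$ avoids $N\triangle X$. It has probability $(1-\rho)^{r_X}$, and on this event $\omega(N,X)=2^{-r_X}$. Conditioning on $\mathcal E_X$ amounts to deleting $N\triangle X$ from $W$, and $D$ is increasing in $W$. Together with Jensen's inequality, this gives
$$\mathbb E[1/D\mid\mathcal E_X]\ge1/\mathbb E[D\mid\mathcal E_X]\ge1/\mathbb ED.$$

Put $\alpha=(1-\rho)/2$ and $\lambda=\alpha+2\rho$. By independence of the vertices, $\mathbb E\,\omega(N,X)=\lambda^{r_X}$. Hence
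$$\Pr[N\text{ is kept}]=\sum_X\alpha^{r_X}\,\mathbb E[1/D\mid\mathcal E_X]\ge\frac{\sum_X\alpha^{r_X}}{\sum_X\lambda^{r_X}}.$$

Since $\alpha\le\lambda<1$, we can write $\lambda=\alpha^\gamma$ with $0<\gamma\le1$. The sum $T=\sum_X\alpha^{r_X}$ is at least $1$, because $r_N=0$. By concavity of $x\mapsto x^\gamma$,
$$\sum_X\lambda^{r_X}\le\kappa^{1-\gamma}T^\gamma\le\kappa^{1-\gamma}T.$$
So $N$ is kept with probability at least $\kappa^{-(1-\gamma)}$. Finally,
$$1-\gamma=\frac{\ln(\lambda/\alpha)}{\ln(1/\alpha)}\le\frac{4\rho}{(1-\rho)\ln2}\le8\rho.$$
Summing over $N$ proves the lemma. ∎

### Proof of Lemma 4.2

Let $\kappa=|\mathcal N_v|\le k$, and drop the subscript $v$ from $\mathcal A_v$ and $t_v$. All ties below are broken by a fixed order on subfamilies. The construction inspects only the colors of vertices in members of $\mathcal N_v$, so it does not depend on the color of $v$. Call $N\in\mathcal N_v$ *small* if $|N|<8/\eta$, and *large* otherwise.

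**Case 1: at least half of the sets are small.** There are at most $9/\eta$ small sizes, so some size $s<8/\eta$ is shared by at least $\eta\kappa/18$ sets. Let $\mathcal A$ consist of the sets of size $s$ that avoid $U$. Since $(1-\eta)^{8/\eta}\ge e^{-9}$, we have $\mathbb E|\mathcal A|\ge e^{-9}\eta\kappa/18$. This gives part 1.

Set $t\equiv s$. As in [1, Lemma 4.9], we test a neighborhood by activating all of it. For $N\in\mathcal A$, the configuration $C=\pi(N)$ has $|C\cap N|=s$. Every other $M\in\mathcal A$ avoids $U$, so $|C\cap M|=|N\cap M|<s$. This gives part 2.

**Case 2: more than half of the sets are large.** We proceed in four steps.

*Step 1: the subfamily.* Call a large set $N$ *typical* if

$$|N\cap U|\le2\eta|N|,\qquad|N\cap Z|\ge45\eta|N|,\qquad|N\cap F|\ge|N|/2. \tag{3}$$

Since $\eta|N|\ge8$, Chebyshev's inequality shows that the first two conditions fail with probabilities at most $1/8$ and $99/(8\cdot54^2)$. By Markov's inequality, the third fails with probability at most $200\eta<0.08$. Hence $N$ is typical with probability at least $3/4$.

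Apply Lemma 4.1 to the large sets, with $W=U\cup Z$ and $\rho=100\eta\le1/4$. In expectation, a largest $W$-separated subfamily contains at least a fraction $k^{-800\eta}\ge e^{-1/5}>3/4$ of the large sets. Delete its atypical members. The remaining family $\mathcal G$ has $\mathbb E|\mathcal G|\ge\kappa/4$.

For $N\in\mathcal G$, let $\mu(N)=|N\setminus Z|$. Let $s_a=(1+\eta)^a$, and define the *level* of $N$ as the integer $a$ with $s_a\le\mu(N)<s_{a+1}$. Let $\Lambda$ be the least integer with $(1+\eta)^\Lambda\ge k/\eta$. Then
$$\Lambda\le1+2\eta^{-1}\ln(k/\eta)=O(\ln^2(2k)).$$
Partition $\mathcal G$ by the level modulo $\Lambda$ and the parity of $\mu$. Let $\mathcal A$ be a largest part. Then $\mathbb E|\mathcal A|\ge\kappa/(8\Lambda)$, which gives part 1.

*Step 2: the profile.* From now on the coloring is fixed. Let $w_a=\lceil8\eta s_a\rceil$. For $N\in\mathcal A$ of level $a$, the third condition in (3) gives

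$$s_a\le\mu(N)\le|N|\le2\mu(N)\le4s_a. \tag{4}$$

Also $w_a\le8\eta|N|+1\le9\eta|N|$. The first two conditions in (3) therefore give

$$|N\cap U|\le w_a,\qquad|N\cap Z|\ge5w_a. \tag{5}$$

For each level $a$ that occurs in $\mathcal A$, let $\mu_a$ be the largest value of $\mu$ among the members of $\mathcal A$ at that level. Draw $\theta_a$ uniformly from $\{1,\dots,2w_a\}$. For $N\in\mathcal A$ of level $a$, set
$$t(N)=\frac{\mu(N)+\mu_a}{2}+\theta_a.$$
This is an integer, because $\mu$ has constant parity on $\mathcal A$. Since $0\le\mu_a-\mu(N)\le\eta s_a\le w_a$, we obtain from (5) that

$$\mu(N)<t(N)\le\mu(N)+3w_a\le|N|. \tag{6}$$

Thus $t$ is a profile.

*Step 3: hitting the threshold exactly.* Fix a $U$-response $\pi$ and a set $N\in\mathcal A$ of level $a$. Every member of $\mathcal A$ of lower level has level at most $a-\Lambda$. By (4), the union of these members has size at most $4ks_{a-\Lambda}\le4\eta s_a\le w_a$. By (5), we can choose distinct vertices $z_1,\dots,z_{4w_a}\in N\cap Z$ outside this union.

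For $0\le j\le4w_a$, let
$$C_j=\pi\big((N\cap F)\cup\{z_1,\dots,z_j\}\big),$$
and let
$$g(j)=|C_j\cap N|=|N\cap F|+j+|C_j\cap N\cap U|.$$
The last term is nondecreasing in $j$ and lies in $[0,w_a]$. So $g$ is strictly increasing, and it skips at most $w_a$ integers between $g(0)$ and $g(4w_a)$. Moreover,
$$g(0)\le\mu(N),\qquad g(4w_a)\ge|N\cap F|+4w_a\ge\mu(N)+3w_a.$$
By (6), all $2w_a$ possible values of $t(N)$ lie in this interval. The function $g$ does not depend on $\theta_a$. Hence, with probability at least $1/2$, some $C=C_j$ satisfies $|C\cap N|=t(N)$.

*Step 4: the other sets stay below their thresholds.* Fix such a $C$, and note that $N\cap F\subseteq C\subseteq N\cup U$. Let $M\in\mathcal A\setminus\{N\}$.

- **$M$ has a lower level.** Then $M$ contains none of the $z_j$, so $C\cap M\cap Z=\emptyset$. Hence $|C\cap M|\le\mu(M)<t(M)$.

- **$M$ has a higher level.** By (3) and (4), $|M\cap F|\ge s_{a+\Lambda}/2\ge4s_a\ge|N|$. Hence $|C\cap M|\le|N|+|M\cap U|\le\mu(M)<t(M)$.

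- **$M$ has the same level.** Let $f_1$ and $u_1$ count the vertices of $N\setminus M$ in $F$ and in $U$. Let $f_2$ and $u_2$ be the corresponding counts for $M\setminus N$. Then
$$|C\cap N|-|C\cap M|\ge f_1-u_2,\qquad t(N)-t(M)=\tfrac12(f_1+u_1-f_2-u_2).$$
Since $|C\cap N|=t(N)$, subtracting gives
$$t(M)-|C\cap M|\ge\tfrac12(f_1+f_2-u_1-u_2)=\tfrac12\big(\Delta_F(N,M)-\Delta_U(N,M)\big).$$
This is positive, because $\mathcal A$ is $W$-separated and $U\subseteq W$.

Therefore $N$ is isolated with probability at least $1/2$, which gives part 2. ∎

### Proof of Lemma 4.3

For $(u,N)\in Q$, let $C_{u,N}=\pi_u(X)$ be a configuration that witnesses the isolation. For $J\subseteq Q$, define $h_J\in\mathcal H$ as follows. For $v\in U\cap V'$ and $M\in\mathcal A_v$, the representative layer of $M$ at $v$ gets the threshold $t_v(M)$ if $(v,M)\in J$, and $t_v(M)+1$ otherwise. All other layers are disabled at the vertices of $V'$.

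Fix $C=C_{u,N}$. We determine whether each vertex $v$ belongs to $h_J(C)$.

- **$v=u$.** Since $u\notin C$, its score in the layer of $M\in\mathcal A_u$ is $|C\cap M|$. By isolation, $u\in h_J(C)$ exactly when $(u,N)\in J$.

- **$v\in(U\cap V')\setminus\{u\}$ and $v\in C$.** The seed avoids $U$, so the cascade added $v$. Thus $|C\cap M|\ge t_v(M)$ for some $M\in\mathcal A_v$. The score also counts $v$ itself, so it is at least $t_v(M)+1$. Hence $v\in h_J(C)$ for every $J$.

- **$v\in(U\cap V')\setminus\{u\}$ and $v\notin C$.** The cascade has stopped, so the score is $|C\cap M|<t_v(M)$ for every $M\in\mathcal A_v$. Hence $v\notin h_J(C)$ for every $J$.

- **$v\notin U\cap V'$.** The thresholds of $v$ do not depend on $J$.

So $h_J(C_{u,N})$ takes one of two distinct values, according to whether $(u,N)\in J$. It follows that the configurations $C_{u,N}$ are pairwise distinct and form a shattered set of size $|Q|$. ∎

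### Proof of Theorem 4.4

The upper bound on $d$ is part of Lemma 3.1. For the lower bound, draw a random coloring. Given the coloring, draw the profiles $t_v$ of Lemma 4.2 independently for all $v\in U\cap V'$.

Fix $u\in U\cap V'$, and condition on the coloring and on all profiles except $t_u$. Then $\pi_u$ is a fixed $U$-response, and $t_u$ still has the distribution given by Lemma 4.2. Each $N\in\mathcal A_u$ is therefore isolated by $(t_u,\pi_u)$ with probability at least $1/2$.

The family $\mathcal A_u$ is independent of the event $u\in U$. Lemmas 4.3 and 4.2 now give
$$d\ge\mathbb E|Q|\ge\frac12\sum_{u\in V'}\Pr[u\in U]\;\mathbb E|\mathcal A_u|\ge\frac{\eta\,c_0K}{2\ln^2(2k)}=\frac{c_0}{8000}\cdot\frac{K}{\ln^3(2k)}.$$
The bounds on $m_{\mathcal H}(\delta,\epsilon)$ follow from Theorem 3.3. ∎

### Proof of Theorem 4.5

Let $V=V'$ consist of $\ell$ disjoint copies of $[r]$. For each $A\subseteq[r]$, create a layer that has a clique on $A$ in each copy and no other edges. The neighborhoods of a vertex are exactly the subsets of the other $r-1$ vertices in its copy. Hence $K=\ell r2^{r-1}$.

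Let $R$ be shattered. By Lemma 3.1, it is $\mathcal P$-irredundant for some target. Assign each $C\in R$ to the copy that contains the vertex of $p_C$. The function $\varphi_{p_C}$ depends only on the states in that copy, and $C$ is its unique maximizer on $R$. Configurations assigned to the same copy therefore have different restrictions to it. Thus $|R|\le\ell2^r=2K/\log_2k$. ∎
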